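# Reducing Multiclass to Binary Beyond the Minimum Distance: Optimal Error Bounds for Margin Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Allwein, Schapire and Singer bounded the multiclass training error of an output code by $\ell/\rho$ times its normalized average binary loss, where $\ell$ is the length of the code and $\rho$ its minimum distance. We show that the minimum distance is not the true limit when the columns are drawn independently and the binary problems are solved separately. Our bound contains theirs as a special case, covers the same losses, and needs no model of the binary learner's errors. For $k\to\infty$ classes and a random code of rate $R=(\log_2k)/\ell\in(0,1)$, it replaces $\ell/\rho$ by $\max\{2,1/D(R)\}$, where $D$ is the distortion-rate function of the loss. For every loss and rate, this is strictly smaller than $\ell/\rho$ for every binary code of the same size. For the exponential and logistic losses $D(R)=1-R$, and a randomized decoder attains the constant $\ell/(\ell-\log_2k)$ even if each call to the learner sees all earlier columns. Matching lower bounds determine the best constant for separate training, over all binary codes and all decoders, for every loss and rate.

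## 1. Introduction

A classifier for many categories is often assembled from classifiers for two. In the output coding method of Dietterich and Bakiri (1995), each of $k$ classes receives a codeword of length $\ell$, and one binary hypothesis is trained for each position. An instance is then given the class whose codeword best fits the $\ell$ predictions. The method is attractive for large $k$ because $\ell$ can be proportional to $\log k$. The basic question is how much multiclass error can result from a given amount of binary loss.

Allwein, Schapire and Singer (2000), extending results of Schapire and Singer (1999) and Guruswami and Sahai (1999), gave an answer for a broad class of margin losses. Normalize the loss to equal 1 at margin zero. Their Theorem 1 bounds the training error of loss-based decoding by

$$\mathrm{err}\le\frac{\ell}{\rho}\,\varepsilon, \tag{1}$$

where $\varepsilon$ is the average binary loss and $\rho$ is the minimum distance between codewords. Klautau, Jevtić and Orlitsky (2003) refined this bound, with applications to the all-pairs code, and Zhou et al. (2016) carried it over to larger alphabets. These bounds also rest on the distance between the closest codewords.

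Other authors reach stronger conclusions by modeling the binary errors. Nguyen et al. (2021) assume independent or weakly correlated mistakes, Kumoi et al. (2026) assume Gaussian noise in the log-odds, and Voloshynovskiy et al. (2009) give an information-theoretic analysis of classifiers built from random projections. Another line of work changes the binary problems in order to bound regret (Langford & Beygelzimer, 2005; Beygelzimer, Langford, & Ravikumar, 2009).

In this paper we keep the original binary problems and an arbitrary binary learner. We use one fact that Eq. (1) ignores: when the code is random and the learner is called once per column, no call knows the other columns. James and Hastie (1998) used this independence to study the limit of very long codes. We use it for short ones. A learner can imitate any class it likes, but it can imitate only a few classes on any one example, and it must choose them without knowing which codewords are close.

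It is classical that random coding can overcome the minimum-distance barrier against restricted adversaries (Blackwell, Breiman, & Thomasian, 1960). The usual argument needs the wrong codewords to be independent of the received word. That fails here, since the learner sees the entry of every class in its column.

Sections 2 and 3 introduce the losses and decoders. In Section 4, we prove a generalization of Eq. (1) and evaluate it for random codes. As an example, take the exponential loss with $\ell=2\log_2k$ and $k$ large. Every binary code has $\ell/\rho>5.1$, and a code on the Gilbert–Varshamov bound has $\ell/\rho\approx9.1$. We obtain the constant 2 with the same decoder. The factor gained is unbounded as $\ell/\log_2k$ approaches 1.

In Section 5, we lower the constant further with a randomized decoder, and allow the learner to see earlier columns. In Section 6, we prove that our constants are optimal, and that both the randomness of the code and a restriction on what the learner sees are necessary. Our upper bounds hold at finite $k$, but the gains and their optimality are established as $k\to\infty$.

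## 2. Margin-based Losses and Their Distortion

Throughout, $L:\mathbb R\to[0,\infty)$ is a measurable loss with

$$\frac{L(z)+L(-z)}2\ge L(0)=1\qquad\text{for all }z. \tag{2}$$

Up to scaling, this is the assumption of Allwein et al. For $a,b\ge0$, let

$$\phi(a,b)=\inf_z\,[aL(z)+bL(-z)].$$

This is the least loss that one prediction can incur on $a$ positive and $b$ negative labels. The function $\phi$ is concave and symmetric, and Eq. (2) gives

$$2\min\{a,b\}\le\phi(a,b)\le a+b. \tag{3}$$

Two quantities derived from $\phi$ govern our results. Let $H$ be the binary entropy in bits. For $R\in[0,1]$, let $u(R)\in[0,1/2]$ solve $H(u)=1-R$, and put $\psi(R)=\phi(u(R),1-u(R))$. The first quantity is the lower convex envelope of $\psi$,

$$D(R)=\inf\Big\{\sum_iw_i\psi(R_i):\ \sum_iw_iR_i=R\Big\},$$

where the infimum is over finite convex combinations. This is Shannon's distortion-rate function for a fair bit under the loss $L$ (see Cover & Thomas, 2006). The second quantity is

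$$\theta=\inf_{j\ge2}\frac{\mathrm E\,\phi(B_j,j-B_j)}{j-1},\qquad B_j\sim\mathrm{Binomial}(j,1/2).$$

It measures the cost of fitting several random codewords at once. For the Hamming loss, such binomial averages appear in Blinovsky's (1986) analysis of list decoding.

We will need the standard dual form of $D$. For $\lambda>0$, let

$$Z(\lambda)=\sup_z\frac{e^{-\lambda L(z)}+e^{-\lambda L(-z)}}2\in[e^{-\lambda},1].$$

**Lemma 1** *For $0<R<1$,*

$$D(R)=\sup_{\lambda>0}\frac{-\ln Z(\lambda)-R\ln2}{\lambda}.$$

**Proof:** For real $a,b$, differentiation shows that

$$-\ln\frac{e^{-a}+e^{-b}}2=\min_{0\le v\le1}\,[va+(1-v)b+(1-H(v))\ln2].$$

Setting $a=\lambda L(z)$ and $b=\lambda L(-z)$ and taking the infimum over $z$ gives

$$-\ln Z(\lambda)=\inf_{0\le R'\le1}[\lambda\psi(R')+R'\ln2].$$

Thus the fraction in the lemma, as a function of $R$, is the highest line of slope $-(\ln2)/\lambda$ lying below $\psi$. In particular it lies below $D$.

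The convex function $D$ attains its minimum $\inf L$ at 1, so it has a supporting line of nonpositive slope at $R$. If the slope is negative, this is one of our lines. If it is zero, then $D(R)=\inf L$, and we let $\lambda\to\infty$, using $-\ln Z(\lambda)\ge\lambda\inf L$. ∎

We now compute $D$ and $\theta$ for the usual learning algorithms, writing $u$ for $u(R)$.

**Support-vector machines and Hamming decoding.** The losses $(1-z)_+$ and $1-\mathrm{sign}(z)$ both have $\phi(a,b)=2\min\{a,b\}$. Since $u(R)$ is convex, $D(R)=2u$.

Let $S_j=2B_j-j$, so that $\phi(B_j,j-B_j)=j-|S_j|$. For odd $j$ we have $|S_j|\le(S_j^2+3)/4$, and for even $j$ we have $\mathrm E|S_j|=\mathrm E|S_{j-1}|$. Hence $\mathrm E|S_j|\le(j+3)/4$, with equality at $j=3$, and $\theta=3/4$. By Eq. (3), it follows that every loss satisfies

$$2u\le D(R)\le1,\qquad 3/4\le\theta\le1. \tag{4}$$

In particular, $D$ is positive on $(0,1)$. Being convex, it is also continuous there.

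**Regression.** The loss $(1-z)^2$ has $\phi(a,b)=4ab/(a+b)$. Thus $\mathrm E\,\phi(B_j,j-B_j)=j-1$ and $\theta=1$. The expansion

$$1-H(u)=\sum_{n\ge1}\frac{(1-2u)^{2n}}{2n(2n-1)\ln2}$$

has positive coefficients summing to 1. It shows that $(1-2u)^2$ is concave in $R$, so $D(R)=4u(1-u)$. It also shows that $H(u)>4u(1-u)$ for $0<u<1/2$.

**Logistic regression.** The loss $\log_2(1+e^{-2z})$ has $\phi(v,1-v)=H(v)$. Hence $D(R)=1-R$, and $\theta=1$ by comparison with the square loss.

**AdaBoost.** The loss $e^{-z}$ has $\phi(a,b)=2\sqrt{ab}\ge4ab/(a+b)$, so $\theta=1$. Again $D(R)=1-R$. The upper bound follows from $\psi(0)=1$ and $\psi(1)=0$. The lower bound follows from Lemma 1 once we show that $Z(\ln2)=1/2$.

Putting $v=2^{-e^{-z}}$, this amounts to $\log_2v\cdot\log_2(1-v)\le1$. The product is symmetric about $v=1/2$, where it equals 1. Its derivative has the sign of $(1-v)\ln(1-v)-v\ln v$. That function is nonnegative on $[0,1/2]$, since it is concave there and vanishes at both ends.

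## 3. Random Output Codes for Multiclass Problems

Fix a training set $(x_1,y_1),\dots,(x_m,y_m)$ with labels in a set $\mathcal Y$ of size $k\ge2$. A coding matrix $\mathbf M\in\{-1,0,+1\}^{k\times\ell}$ is then drawn from some distribution. Column $s$ defines a binary problem in which $x_i$ has label $M(y_i,s)$, or is omitted if that entry is zero. The learner returns a real-valued hypothesis $f_s$ for this problem. A *dense random code* has independent uniform $\pm1$ entries. Probabilities and expectations are over the code and any coins of the learner.

We distinguish three ways of training.

- In the *multi-call* variant, $f_s$ depends only on the data, column $s$ and private coins. If the columns are independent, then so are the $\ell$ pairs (column $s$, $f_s$).
- In the *sequential* variant, $f_s$ may also depend on earlier columns and calls, but not on later columns.
- In the *single-call* variant, every $f_s$ may depend on the whole matrix.

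The first and third are the variants of Allwein et al. The independence in the first is over the draw of the code. It does not say that the hypotheses err independently on a random example. For instance, they may all fail on the same examples.

Write $\mathbf M(r)$ for row $r$. The loss of label $r$ on instance $x$, and the average binary loss, are

$$d_r(x)=\sum_{s=1}^\ell L(M(r,s)f_s(x)),\qquad \varepsilon=\frac1{m\ell}\sum_{i=1}^md_{y_i}(x_i).$$

The distance between two rows is $\Delta(r,r')=(\ell-\mathbf M(r)\cdot\mathbf M(r'))/2$, and $\rho$ is its minimum over $r\ne r'$. Let $\Delta^+(r,r')$ be $\Delta(r,r')$ plus half the number of columns in which both rows are zero. Checking each column with Eq. (2) gives

$$d_r(x)+d_{r'}(x)\ge2\Delta^+(r,r')\ge2\rho. \tag{5}$$

We study two decoders, each with an associated *threshold* $\tau(x)$.

*Loss-based decoding* predicts the label minimizing $d_r(x)$, and we count ties as mistakes. Its threshold $\tau_1(x)$ is the second smallest of the numbers $d_r(x)$. It errs on $(x,y)$ exactly when $d_y(x)\ge\tau_1(x)$.

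*Soft decoding* has the threshold

$$\tau_2(x)=\min_{T\subseteq\mathcal Y,\ |T|\ge2}\ \frac1{|T|-1}\sum_{r\in T}d_r(x),$$

which can be found by sorting. It predicts $r$ with probability $(1-d_r(x)/\tau_2(x))_+$, or arbitrarily if $\tau_2(x)=0$. These probabilities sum to one because $\sum_{r\in T}(1-d_r/\tau_2)\le1$ for every $T$, with equality for the minimizing set. Randomized rules of a similar shape occur in minimax classification (Fathony et al., 2016; Farnia & Tse, 2016). The definitions give $\tau_1\le\tau_2\le2\tau_1$.

When $\tau(x)>0$, either decoder errs on $(x,y)$ with probability at most $d_y(x)/\tau(x)$. For $t>0$, call the example *$t$-exceptional* if both $d_y(x)<t$ and $\tau(x)<t$. Any other example is misclassified with probability at most $d_y(x)/t$. Let $\beta_t$ be the fraction of training examples that are $t$-exceptional. The training error, averaged over the decoder's coins, then satisfies

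$$\mathrm{err}\le\frac{\ell\varepsilon}t+\beta_t. \tag{6}$$

Our task is to show that $\beta_t$ stays small for $t$ well above $\rho$.

The phrase *at rate $R$* will mean that $R\in(0,1)$ is fixed, $\ell=\lceil(\log_2k)/R\rceil$ and $k\to\infty$. In upper bounds, the $o(1)$ terms are uniform over training sets and learners.

## 4. Analysis of the Training Error

We first analyze loss-based decoding. Let

$$p(t)=\max_{r\ne r'}\Pr[\Delta^+(r,r')<t].$$

Eq. (5) and a union bound give $\mathrm E\beta_t\le kp(t)$, which is the minimum-distance argument in probabilistic form. The main theorem replaces the factor $k$ by a number $N$ that need not depend on $k$. Put $G_\lambda=\min\{1,1/Z(\lambda)-1\}$.

**Theorem 2** *Let $L$ satisfy Eq. (2), and let $\mathbf M\in\{-1,0,+1\}^{k\times\ell}$ be random. Suppose that the $\ell$ pairs (column $s$, $f_s$) are independent. Let $\gamma\ge0$ be such that $\mathrm E[\mathbf M(r)\cdot\mathbf M(r')]\le\gamma\ell$ for all $r\ne r'$. Then for all $t,\lambda>0$ and $N\ge1$, the training error of loss-based decoding is at most $\ell\varepsilon/t+\beta_t$, where*

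$$\mathrm E\beta_t\le Np(t)+k\min\Big\{p(t),\ e^{\lambda t}Z(\lambda)^\ell\big(1+G_\lambda\sqrt{\gamma+1/N}\big)^\ell\Big\}.$$

*The same expression bounds the probability that any given example is $t$-exceptional.*

A fixed matrix and fixed hypotheses, however they were obtained, satisfy the independence assumption trivially. Taking $t=\rho$ then gives $p(t)=0$, and we recover Eq. (1).

**Proof:** Write $Z$ and $G$ for $Z(\lambda)$ and $G_\lambda$. We first bound the exponentiated loss by a linear function of the code entry.

**Lemma 3** *There is a function $g:\mathbb R\to[-G,G]$ such that $e^{-\lambda L(cz)}\le Z(1+cg(z))$ for all $z\in\mathbb R$ and $c\in\{-1,0,+1\}$.*

**Proof:** Let $v_\pm=e^{-\lambda L(\pm z)}/Z$ and $g(z)=(v_+-1)_+-(v_--1)_+$. We have $v_++v_-\le2$ and $0\le v_\pm\le1/Z$, so $|g(z)|\le G$.

If $v_+>1$, then $1+g(z)=v_+$ and $1-g(z)=2-v_+\ge v_-$. The case $v_->1$ is symmetric. Otherwise $g(z)=0$ and $v_\pm\le1$. This settles $c=\pm1$, and the case $c=0$ is the inequality $e^{-\lambda}\le Z$. ∎

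The next lemma says that all but a few rows behave as if they were independent of the predictions. It is essential that the remaining rows do not depend on the draw of the code. The counting step is the second-moment argument behind Johnson's (1962) bound.

**Lemma 4** *For each $x$ there is a nonrandom set $T_0$ of fewer than $N$ labels such that, for all $r\notin T_0$,*

$$\Pr[d_r(x)<t]\le e^{\lambda t}Z^\ell\big(1+G\sqrt{\gamma+1/N}\big)^\ell.$$

**Proof:** Define

$$a_r=\frac1\ell\sum_{s=1}^\ell\mathrm E[M(r,s)g(f_s(x))],\qquad T_0=\big\{r:a_r>G\sqrt{\gamma+1/N}\big\}.$$

If $n=|T_0|\ge1$, the Cauchy–Schwarz inequality gives

$$nG\sqrt{\gamma+1/N}<\sum_{r\in T_0}a_r\le G\bigg(\frac1\ell\sum_{s=1}^\ell\mathrm E\Big(\sum_{r\in T_0}M(r,s)\Big)^2\bigg)^{1/2}\le nG\sqrt{\gamma+1/n}.$$

Hence $n<N$. Next, by independence, Lemma 3 and the inequality of arithmetic and geometric means,

$$\mathrm E\,e^{-\lambda d_r(x)}\le Z^\ell\prod_{s=1}^\ell\big(1+\mathrm E[M(r,s)g(f_s(x))]\big)\le Z^\ell(1+a_r)^\ell.$$

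Markov's inequality now gives the claim for $r\notin T_0$. ∎

Suppose that $(x,y)$ is $t$-exceptional. Then some $r\ne y$ has $d_r(x)<t$, while also $d_y(x)<t$. For each $r$, this event has probability at most $p(t)$ by Eq. (5). For $r\notin T_0$, its probability is also bounded by Lemma 4. Summing over $r$, and then averaging over the training examples, proves the theorem. ∎

For dense random codes the bound takes a simple form. For $0<\delta<1$, write

$$R_\delta=\frac{\log_2(ek/\delta)}\ell.$$

**Corollary 5** *Use a dense random code, multi-call training and loss-based decoding. If $R_\delta<1$ and*

$$t=\min\Big\{\frac\ell2-\sqrt{\frac\ell2\ln\frac{\ell^2}\delta},\ \ \ell D(R_\delta)\Big\}>0,$$

*then each example is $t$-exceptional with probability at most $2\delta$. Moreover, at rate $R$,*

$$\mathrm E[\mathrm{err}]\le(1+o(1))\max\Big\{2,\frac1{D(R)}\Big\}\,\mathrm E[\varepsilon]+k2^{-\ell}. \tag{7}$$

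**Proof:** For any $t_0<\ell D(R_\delta)$, Lemma 1 supplies a $\lambda>0$ with

$$ek\,e^{\lambda t_0}Z(\lambda)^\ell\le\delta. \tag{8}$$

Take $0<t_0<t$, and apply Theorem 2 at $t_0$ with $\gamma=0$ and $N=\ell^2$. Hoeffding's inequality gives $p(t_0)\le\delta/\ell^2$, and $(1+G_\lambda/\ell)^\ell\le e$. So an example is $t_0$-exceptional with probability at most $2\delta$. Since the inequalities defining this event are strict, letting $t_0\uparrow t$ proves the first claim.

For the second claim, fix an example $(x,y)$. Row $y$ equals another row with probability at most $k2^{-\ell}$. If it does not, the probability of a mistake is at most $d_y(x)$. This is trivial when $d_y(x)\ge1$, and otherwise Eq. (5) gives $\tau(x)>1$. Writing $A$ for the event that the example is $t$-exceptional, we obtain for every $t>0$

$$\Pr[\text{mistake}]\le\frac{\mathrm E\,d_y(x)}t+\mathrm E[d_y(x)\mathbf 1_A]+k2^{-\ell}.$$

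Let $A_s$ be the same event for the code with column $s$ deleted. Deleting a column can only decrease the losses and the threshold, so $A\subseteq A_s$. Also, $A_s$ is independent of column $s$ and $f_s$. Therefore

$$\mathrm E[d_y(x)\mathbf 1_A]\le\sum_{s=1}^\ell\mathrm E[L(M(y,s)f_s(x))]\Pr[A_s].$$

Now take $\delta=\ell^{-2}$, and choose $t$ by the first claim for length $\ell-1$. Then $\Pr[A_s]\le2\ell^{-2}$, and averaging over examples gives

$$\mathrm E[\mathrm{err}]\le\Big(\frac\ell t+\frac2\ell\Big)\mathrm E[\varepsilon]+k2^{-\ell}.$$

By continuity of $D$, we have $t/\ell\to\min\{1/2,D(R)\}$. ∎

To compare Eq. (7) with Eq. (1), we use the Elias–Bassalygo bound (Bassalygo, 1965). It states that among any $2^{(R-o(1))\ell}$ binary words of length $\ell$, some two are at distance at most $(2u(1-u)+o(1))\ell$, where $u=u(R)$. By Eq. (4),

$$2u(1-u)<\min\{1/2,2u\}\le\min\{1/2,D(R)\}. \tag{9}$$

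So, for every loss and rate, the constant in Eq. (7) is strictly smaller than the one Eq. (1) gives for the best $\pm1$ matrix.

Among such matrices, Eq. (1) can approach the constant 2 only at vanishing rate. Eq. (7) reaches it with $5.3\log_2k$ columns for every loss, and with $2\log_2k$ columns for the exponential and logistic losses. For these two losses and $R\ge1/2$, the factor gained is at least $H(u)/(2u(1-u))$, which tends to infinity as $R\to1$.

Theorem 2 also covers the sparse random codes of Allwein et al. These have rate $1/15$, with entries equal to $0$ with probability $1/2$ and to each sign with probability $1/4$. Eq. (1) is asymptotically vacuous for them, because the zeros alone contribute about $1/2$ to $\varepsilon$.

For these codes $\gamma=0$ and $\mathrm E\Delta^+=5\ell/8$, while $D(1/15)\ge2u(1/15)>5/8$. Hence Theorem 2 with $N=\ell^2$ gives $\mathrm E\beta_t\to0$ for $t=(5/8-\eta)\ell$ and any small fixed $\eta>0$. A given row has at most $(1/2+\eta)\ell$ zeros with probability $1-o(1)$. In that case, a mistake on an example that is not exceptional costs at least $(1/8-2\eta)\ell$ on the nonzero entries. Thus

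$$\mathrm E[\mathrm{err}]\le8\,\mathrm E[\varepsilon^\circ]+o(1),$$

where $\varepsilon^\circ$ is $\varepsilon$ with the terms for zero entries dropped from the sum.

Choosing the code as the best of $n$ independent draws multiplies the bound on $\mathrm E\beta_t$ by at most $n$. Also, the proofs treat one example at a time, so they bound the test error as well, with $\varepsilon$ replaced by the expected binary test loss.

## 5. Analysis of Soft Decoding and Sequential Training

The constant 2 in Eq. (7) comes from a tie between the correct label and one rival. We now show that soft decoding replaces it by $1/\theta$. When $\theta=1$, as for the square, logistic and exponential losses, the result also holds for sequential training. This requires a different argument, since a sequential learner can wait to see which rows are close before choosing whom to imitate.

**Theorem 6** *Use a dense random code with $\ell\ge2$ and $R_\delta<1$. Suppose that training is multi-call, or that it is sequential and $\theta=1$. Let*

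$$\omega=\sqrt{8\ell\ln(\ell^4/\delta^3)},\qquad t=\ell\min\{\theta,D(R_\delta)\}-\omega.$$

*Then $\Pr[\tau_2(x)<t]\le2\delta$ for every $x$. In particular, if $t>0$, soft decoding satisfies Eq. (6) with $\mathrm E\beta_t\le2\delta$.*

**Proof:** We mark a label as soon as the predictions fit it unusually well. Few labels are marked, and the later columns separate them. This division into a list and a fresh suffix resembles the analysis of causal channels by Chen, Jaggi and Langberg (2015), although our decoder does not use the list.

Fix $x$, and abbreviate $L_{r,s}=L(M(r,s)f_s(x))$. Let $\mathcal F_s$ be the history through call $s$. In both variants, column $s$ is uniform and independent of $\mathcal F_{s-1}$.

A *marking rule* assigns to each label $r$ a stopping time $\sigma_r\in\{0,\dots,\ell,\infty\}$. Labels with $\sigma_r\le\ell$ are *marked*. We rank them by their marking times, breaking ties in a fixed order. Put $N=\ell^2/\delta$.

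**Lemma 7** *For any marking rule, the following holds with probability at least $1-\delta$. For all $j\ge2$ and all distinct marked labels $r_1,\dots,r_j$ of rank at most $N$, listed by rank,*

$$\sum_{i=1}^j\ \sum_{s>\sigma_{r_i}}L_{r_i,s}\ \ge\ \sum_{i=2}^j\big[\theta(\ell-\sigma_{r_i})-\omega\big].$$

**Proof:** Let $Y=n-\phi(B_n,n-B_n)$ and $S_n=2B_n-n$. By Eq. (3), $0\le Y\le|S_n|$. Let $Y'$ be an independent copy of $Y$, and let $\mu>0$. Using Jensen's inequality, symmetry, and $\cosh(a-b)\le\cosh a\cosh b$ for $a,b\ge0$, we get

$$\mathrm E\,e^{\mu(Y-\mathrm EY)}\le\mathrm E\cosh(\mu(Y-Y'))\le(\mathrm E\cosh(\mu S_n))^2\le e^{n\mu^2}.$$

For $n\ge2$, we have $\mathrm E\,\phi(B_n,n-B_n)\ge(n-1)\theta$ and $n\le2(n-1)$. Hence

$$\mathrm E\exp\Big(\mu\big[(n-1)_+(\theta-2\mu)-\phi(B_n,n-B_n)\big]\Big)\le1. \tag{10}$$

This also holds for $n\le1$, since $\phi\ge0$.

Fix a set $I$ of $j\ge2$ ranks, each at most $N$. Let $T_s$ consist of the labels with $\sigma_r<s$ whose ranks lie in $I$. This set is determined by $\mathcal F_{s-1}$. Let $n_s=|T_s|$. Let $\phi_s=\phi(a,b)$, where $a$ and $b$ count the positive and negative entries of column $s$ in the rows of $T_s$. Applying Eq. (10) conditionally, one column at a time, shows that

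$$X_I=\sum_{s=1}^\ell\big[(n_s-1)_+(\theta-2\mu)-\phi_s\big]$$

satisfies $\mathrm E\,e^{\mu X_I}\le1$.

Put $\Lambda=\ln(N^2/\delta)$. By Markov's inequality and a union bound, the probability that $X_I>(|I|-1)\Lambda/\mu$ for some $I$ is at most

$$\sum_{j\ge2}\frac{N^j}{j!}\Big(\frac\delta{N^2}\Big)^{j-1}\le\delta.$$

Outside this event, take $I$ to be the ranks of $r_1,\dots,r_j$. Then

$$\sum_s(n_s-1)_+=\sum_{i=2}^j(\ell-\sigma_{r_i})\le(j-1)\ell.$$

The left side in the lemma is at least $\sum_s\phi_s$, and therefore at least

$$\theta\sum_{i=2}^j(\ell-\sigma_{r_i})-(j-1)\Big(2\mu\ell+\frac\Lambda\mu\Big).$$

Choosing $\mu=\sqrt{\Lambda/(2\ell)}$ makes the last factor equal to $\omega$. ∎

We may assume $t>0$. Fix $t_0$ with $\omega<t_0<\ell\min\{\theta,D(R_\delta)\}$, and choose $\lambda$ as in Eq. (8). We will find a marking rule such that, with probability at least $1-2\delta$,

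(i) every unmarked label has $d_r(x)\ge t_0$, and

(ii) any $j\ge1$ marked labels have total loss at least $(j-1)(t_0-\omega)$.

Together these give $\sum_{r\in T}d_r(x)\ge(|T|-1)(t_0-\omega)$ for every $T$, so $\tau_2(x)\ge t_0-\omega$. The theorem follows by letting $t_0\uparrow t+\omega$.

For multi-call training, apply Lemma 4 at $t_0$, with $\gamma=0$ and with $\ell^2$ in place of $N$. Mark the labels of $T_0$ at time 0, and mark no others. By Eq. (8), property (i) fails with probability at most $\delta$. By Lemma 7, so does (ii).

For sequential training with $\theta=1$, take $g$ from Lemma 3 and define

$$W_r(n)=\prod_{s=1}^n\big(1+M(r,s)g(f_s(x))\big),\qquad W_r(0)=1.$$

Let $\sigma_r$ be the first $n\le\ell$ with $W_r(n)\ge k$, or $\infty$ if there is none. Every factor lies in $[0,2]$, so $W_r(n)\le2k$ for $n\le\sigma_r$. Put $\kappa=-(\ln Z(\lambda))/\lambda\le1$. Lemma 3 gives

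$$\sum_{s=1}^nL_{r,s}\ge\kappa n-\frac{\ln(2k)}\lambda\qquad\text{for }n=\min\{\sigma_r,\ell\}. \tag{11}$$

Eq. (8) implies $\kappa\ell-\ln(2k)/\lambda\ge t_0$, so (i) always holds.

To count the marked labels, let $V_s=\sum_rW_r(\min\{s,\sigma_r\})$. Then

$$V_s-V_{s-1}=g(f_s(x))\sum_{r:\,\sigma_r\ge s}W_r(s-1)M(r,s).$$

The weights in this sum are determined by $\mathcal F_{s-1}$ and are less than $k$. Since $|g|\le1$ and the new entries are independent signs, the Cauchy–Schwarz inequality gives

$$\mathrm E[V_s-V_{s-1}\mid\mathcal F_{s-1}]\le\Big(\sum_{r:\,\sigma_r\ge s}W_r(s-1)^2\Big)^{1/2}\le\sqrt{kV_{s-1}}.$$

By Jensen's inequality, $\sqrt{\mathrm EV_s}\le\sqrt{\mathrm EV_{s-1}}+\sqrt k/2$. As $V_0=k$, we obtain $\mathrm EV_\ell\le k(1+\ell/2)^2\le k\ell^2$. Each marked label contributes at least $k$ to $V_\ell$. So more than $N$ labels are marked with probability at most $\delta$.

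With probability at least $1-2\delta$, then, Lemma 7 applies to every set of marked labels. Adding Eq. (11) for $r_2,\dots,r_j$ to its conclusion yields

$$\sum_{i=1}^jd_{r_i}(x)\ge\sum_{i=2}^j\Big[\kappa\sigma_{r_i}+(\ell-\sigma_{r_i})-\frac{\ln(2k)}\lambda-\omega\Big]\ge(j-1)(t_0-\omega),$$

where the last step uses $\kappa\le1$. This is (ii). ∎

**Corollary 8** *Use a dense random code at rate $R$. With multi-call training, soft decoding satisfies*

$$\mathrm E[\mathrm{err}]\le(1+o(1))\max\Big\{\frac1\theta,\frac1{D(R)}\Big\}\,\mathrm E[\varepsilon]+k2^{-\ell}.$$

*With sequential training and $\theta=1$, the expected error is at most $\mathrm E[\varepsilon]/D(R)+o(1)$ for soft decoding, and at most $2\,\mathrm E[\varepsilon]/D(R)+o(1)$ for loss-based decoding.*

**Proof:** Take $\delta=\ell^{-2}$ in Theorem 6. The column-deletion argument for Eq. (7) applies unchanged to $\tau_2$, since $\tau_2\ge\tau_1$ and $\tau_2$ is nondecreasing in each $d_r$. This proves the first claim. The others follow from Eq. (6) and $\tau_1\ge\tau_2/2$. A factor $1+o(1)$ can be absorbed into the additive term because the error is at most 1. ∎

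For AdaBoost and logistic regression, soft decoding thus lets us replace $\rho$ in Eq. (1) by $\ell-\log_2k$, in expectation and up to lower-order terms.

## 6. Lower Bounds

In this section we fix a rate $R$ and allow any distribution over $\pm1$ matrices, with no independence assumption. A *decoder* is any rule, possibly randomized, that maps $\mathbf M$ and $(f_1(x),\dots,f_\ell(x))$ to a label. A choice of distribution and decoder for each $k$ *achieves the constant $C$* for a training variant if

$$\mathrm E[\mathrm{err}]\le C\,\mathrm E[\varepsilon]+o(1)$$

uniformly over training sets and learners of that variant.

**Theorem 9** *Every constant achieved for multi-call training satisfies $C\ge\max\{1/\theta,1/D(R)\}$. If $\inf L=0$ and the decoder is loss-based, then also $C\ge2$.*

**Proof:** Fix $\eta>0$. We give three learners.

The first simulates a noisy channel, and its analysis is the usual strong converse of channel coding. By continuity and the definition of $D$, there are finitely many weights $w_i$, numbers $u_i\in[0,1/2]$ and predictions $z_i$ with

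$$R':=\sum_iw_i(1-H(u_i))<R,\qquad\sum_iw_i\big[u_iL(z_i)+(1-u_i)L(-z_i)\big]\le D(R)+\eta.$$

Take one training example per class, with distinct instances. Independently for each example $(x,y)$ and column $s$, the learner draws an index $i$ with probability $w_i$, and a sign $\xi$ that is positive with probability $u_i$. It outputs $f_s(x)=\xi M(y,s)z_i$. Then $\mathrm E[\varepsilon]\le D(R)+\eta$.

We only help the decoder by revealing $i$ and $\xi M(y,s)$ for each column. Condition on $\mathbf M$. Let $P_y$ be the law of this observation under label $y$, and let $Q$ be the law obtained by making the revealed signs uniform. Under $P_y$, the variable $\log_2(P_y/Q)$ is a sum of $\ell$ independent copies of a fixed finitely valued variable with mean $R'$. For $R'<R''<R$, it exceeds $\ell R''$ with probability $o(1)$. If the decoder outputs $y$ on observation $v$ with probability $\pi(y\mid v)$, its accuracy is

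$$\frac1k\sum_{y,v}P_y(v)\pi(y\mid v)\le o(1)+\frac{2^{\ell R''}}k\sum_vQ(v)\sum_y\pi(y\mid v)=o(1).$$

Letting $\eta\to0$ gives $C\ge1/D(R)$.

The second learner confuses $j$ classes, for a fixed $j\ge2$. For each tuple $\mathbf r\in\mathcal Y^j$ and each $i\le j$, include the instance $(\mathbf r,i)$ with label $r_i$. Let $B$ count the positive entries among $M(r_1,s),\dots,M(r_j,s)$. On all $j$ instances of the tuple, the learner outputs the same number, chosen to come within $\eta$ of the infimum defining $\phi(B,j-B)$. All but a fraction $o(1)$ of tuples have distinct entries, so every decoder has error at least $1-1/j-o(1)$.

If a fraction $\alpha$ of column $s$ is positive, then $B$ is $\mathrm{Binomial}(j,\alpha)$ for a random tuple. The sequence $\phi(b,j-b)$ is concave and symmetric in $b$. Its Bernstein polynomial $\mathrm E\,\phi(B,j-B)$ is therefore concave and symmetric in $\alpha$, and is largest at $\alpha=1/2$. So $\varepsilon\le(\mathrm E\,\phi(B_j,j-B_j)+\eta)/j$. Letting $\eta\to0$ and optimizing over $j$ gives $C\ge1/\theta$.

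For the third learner, suppose $\inf L=0$ and choose $z_0$ with $L(z_0)\le\eta$. We say that the learner *ties* an example $(x,y)$ with a label $r\ne y$ if it outputs

$$f_s(x)=z_0\,\frac{M(y,s)+M(r,s)}2. \tag{12}$$

Then $d_y(x)=d_r(x)\le\Delta(y,r)+\eta\ell$. Take one example for each ordered pair $y\ne r$, with label $y$, and tie it with $r$. Loss-based decoding errs on all of them. Each column separates at most $k^2/2$ ordered pairs, so $\varepsilon\le1/2+\eta+o(1)$. Hence $C\ge2$. ∎

The constant in the first part of Corollary 8 is therefore optimal over all decoders. The constant in Eq. (7) is optimal for loss-based decoding whenever $\inf L=0$, which includes every loss in Section 2. For the continuous losses there, the convention on ties is immaterial: a small push toward $r$ in Eq. (12) makes the mistakes strict whenever the two rows differ. The bound for all decoders also holds for matrices with zeros, with $\varepsilon^\circ$ in place of $\varepsilon$, since the learner can treat each zero as $+1$.

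We next show that the assumptions on training cannot be dropped.

**Theorem 10** *Suppose $\inf L=0$, and let $u=u(R)$.*

*(a) For single-call training, every decoder has $C\ge1/(4u(1-u))$, and loss-based decoding has $C\ge1/(2u(1-u))$. The same holds for multi-call training with a nonrandom matrix.*

*(b) For sequential training, loss-based decoding has $C\ge2/(1-R)$.*

**Proof:** Take one example per class, and let $\eta$ and $z_0$ be as above.

For (a), note that $k/\ell=2^{(R-o(1))\ell}$. By the Elias–Bassalygo bound, we can repeatedly remove pairs of rows at distance at most $(2u(1-u)+o(1))\ell$ until fewer than $k/\ell$ rows remain. The learner ties each paired class with its partner, and outputs $z_0M(y,s)$ on the rest. Then $\varepsilon\le2u(1-u)+\eta+o(1)$.

Partners receive identical predictions. So every decoder has error at least $1/2-o(1)$, and loss-based decoding has error $1-o(1)$. For a nonrandom matrix, the pairing can be built into the learner, after which Eq. (12) needs only column $s$.

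For (b), we adapt the wait-and-push attack on causal erasure channels (Bassily & Smith, 2014). On the first $\lfloor\log_2(k/\ell)\rfloor=(R-o(1))\ell$ columns, the learner outputs $z_0M(y,s)$. These columns split the classes into at most $k/\ell$ groups with identical prefixes. The learner then ties each class with a uniformly chosen other member of its group. For classes alone in their groups, it continues as before. Loss-based decoding has error at least $1-1/\ell$.

In a group of size $n\ge2$, a later column separates in expectation at most $n^2/(2(n-1))\le n/2+1$ classes from their rivals. Summing over groups gives at most $k/2+k/\ell$. Hence $\mathrm E[\varepsilon]\le(1-R)/2+\eta+o(1)$. ∎

Allwein et al. regarded the multi-call and single-call variants as essentially interchangeable. By Eq. (9) and Theorem 10, their worst-case guarantees under loss-based decoding differ at every rate. Table 1 summarizes the results for the exponential and logistic losses.

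| Training | Loss-based decoding | Best decoder |
|---|---|---|
| Multi-call | $\max\{2,\ 1/(1-R)\}$ | $1/(1-R)$ |
| Sequential | $2/(1-R)$ | $1/(1-R)$ |
| Single-call, or nonrandom matrix | at least $1/(2u(1-u))$ | at least $1/(4u(1-u))$ |

Table 1: Best achievable constants at rate $R$ for the exponential and logistic losses. The first two rows are exact. Since $4u(1-u)<1-R$, each entry of the last row is strictly larger than those above it.

Two questions remain open here. We have not determined the best constant for sequential training when $\theta<1$, which includes support-vector machines. We have also not optimized the lower-order terms, which are substantial unless $k$ is large compared with $\ell^2$. Sharper estimates would show how much of the gain is available for moderate numbers of classes.
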